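# The sharp range of Mignot's theorem for $p$-Laplacian complementarity systems with constant obstacles, and optimality conditions for distributed-boundary control

Claude

*Autonomous unpublished manuscript*

## Abstract

Mignot's theorem states that the solution of the obstacle problem for the Laplacian is a directionally differentiable function of the source. We determine when this remains true for the $p$-Laplacian with constant obstacles $u_*<0<u^*$ and zero Dirichlet data on a bounded Lipschitz domain in $\mathbb R^N$, $N\ge2$. Let $L^q\subset W^{-1,p'}$. The solution map is directionally differentiable at every source in $L^q$ if and only if $p=2$, or $p<2$ and $N/q\le (p'-N)/(p'-2)$, with equality allowed exactly when $p'\ge 2N$. For $L^2$ sources in the plane this means $p=2$ or $p\le4/3$. For $p<2$ the positive result extends to measurable coefficients and, if the state avoids the obstacles near the boundary, to mixed boundary conditions. It yields strong stationarity for simultaneous distributed-boundary control. We also prove an optimality condition that needs neither differentiability nor Lipschitz continuity of the solution map. It holds for all $p\neq2$, measurable obstacles and unconstrained controls, provided that for $p>2$ the state cost is $C^1$ on a Lebesgue space.

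**Keywords** Complementarity problem · $p$-Laplacian · Directional differentiability · Strong stationarity · Simultaneous optimal control problem

**Mathematics Subject Classification** 49K40 · 49K20 · 49J40 · 35J92 · 90C33

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain. Its boundary $\Gamma$ has outer normal $\nu$ and is the disjoint union of measurable sets $\Gamma_1,\Gamma_2$, with $\operatorname{meas}(\Gamma_1)>0$. We take $1<p<\infty$, $p'=p/(p-1)$, and a vector field $a(x,\xi)$ modelled on $|\xi|^{p-2}\xi$. We study how the solution of the following system depends on the data $f$ and $b$.

**Problem 1** *Find $u$ and $\mu$ such that*
$$
\begin{aligned}
&-\operatorname{div}a(x,\nabla u)=f+\mu,\qquad u_*\le u\le u^*\quad\text{in }\Omega,\\
&\mu\le0\ \text{ in }\{u>u_*\},\qquad \mu\ge0\ \text{ in }\{u<u^*\},\\
&u=0\ \text{ on }\Gamma_1,\qquad -a(x,\nabla u)\cdot\nu=b\ \text{ on }\Gamma_2 .
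\end{aligned}
$$

Cen-Haddad-Nguyen-Zeng [5] considered systems of this type with a nonhomogeneous operator, a monotone reaction term and an additional subdifferential boundary condition. They removed the strong monotonicity assumption and the restriction $p>N$ of Duan-Wang-Zhou [10], proved that optimal controls $(f,b)$ exist, and studied a penalty approximation. Their work leads to two questions. Can the control-to-state map be differentiated without strong monotonicity? What conditions do the optimal controls satisfy?

For the Laplacian the answers are classical. Mignot [16] and Haraux [12] derived directional differentiability from the polyhedricity of the constraint set, and this leads to the strong stationarity system of Mignot [16] and Mignot-Puel [17]. Levy [13] extended the sensitivity theory to Banach spaces. Do [9], Christof [6] and Christof-Wachsmuth [8] related it to second-order epi-differentiability of the energy. Recently Blomeyer-Christof [2] treated the bilateral parabolic problem. These results do not decide the case $p\ne2$. The constraint set is still polyhedric in $W^{1,p}$, but the linearized operator has the weight $|\nabla u|^{p-2}$ and acts on a different space.

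For quasilinear equations without obstacles, Casas-Fernández [4] introduced weighted spaces to differentiate the state, and in [3] they obtained optimality conditions by regularizing the operator at $\xi=0$. Lou [15] derived necessary conditions for quasilinear variational inequalities by approximation. Weighted spaces for non-Lipschitz semilinear terms appear in Christof [7]. To our knowledge, it was not known whether Mignot's theorem holds for the singular $p$-Laplacian.

Our first contribution answers this question. For $1<p<2$ and $1<q\le\infty$ put
$$
\beta=\frac{N-p}{2-p},\qquad \sigma=\frac{p'-N}{p'-2}-\frac Nq=p-\frac Nq-\beta(p-1), \tag{1.1}
$$
and consider the condition
$$
\sigma>0,\qquad\text{or}\qquad \sigma=0\ \text{ and }\ p'\ge2N. \tag{D}
$$
Take the $p$-Laplacian, constant obstacles $u_*<0<u^*$ and $\Gamma_1=\Gamma$, and assume $L^q\subset W^{-1,p'}$. We prove that the solution map is directionally differentiable at every $f\in L^q(\Omega)$ if and only if $p=2$, or $p<2$ and (D) holds (Corollary 12). In particular:

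| Sources | Exponents $p\ne2$ for which Mignot's theorem holds |
|---|---|
| $L^\infty(\Omega)$ | $p<N/(N-1)$ |
| $L^{p'}(\Omega)$, as in [5] | $p<2$ and $p+p'>2N$ |
| $L^2(\Omega)$, $N=2$ | $p\le4/3$ |

The exponent $\beta$ has a simple meaning. A region where $u$ is constant is rigid in the linearized problem. For a perturbation of size $t>0$, however, such a region of diameter $r$ can be deformed at a second-order cost $t^{p-2}r^{N-p}$, which is of order one when $t=r^\beta$. Under (D), the solution leaves the obstacle slowly enough to exclude these deformations. Otherwise we can make them cheap along one sequence of values of $t$ and expensive along another.

Our second contribution concerns variable obstacles for $p<2$. Suppose the state stays away from the obstacles near $\Gamma$. Differentiability then holds in the plane if the state and the obstacles are locally $C^{1,\alpha}$. It holds in every dimension if they are $C^1$ and no contact point is critical (Theorem 8).

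Our third contribution is an optimality condition for unconstrained distributed-boundary controls that requires no differentiability of the solution map (Theorem 15). For $p<2$ it covers the gradient tracking cost of [5]. For $p>2$, where the solution map is not even Lipschitz, it covers state costs that are $C^1$ on a Lebesgue space and bounded below. Where our differentiability theorems apply, it gives an explicit system of Mignot-Puel type (Corollary 16).

Section 2 introduces the second-order difference quotients of the energy. Section 3 proves the differentiability theorems, Section 4 constructs the counterexamples, and Section 5 treats optimal control.

## 2 Mathematical prerequisites

We write $\|\cdot\|_{r,D}$ for the norm of $L^r(D)$ and $v^\pm=\max\{\pm v,0\}$. Set
$$
V=\{v\in W^{1,p}(\Omega): v=0\text{ on }\Gamma_1\},\qquad K=\{v\in V:u_*\le v\le u^*\text{ a.e.}\},
$$
with $\|v\|_V=\|\nabla v\|_{p,\Omega}$. The following hypotheses are in force throughout, apart from references to the classical case $p=2$.

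$\underline{H(a)}$: $p\ne2$ and $a=\nabla_\xi G$, where $G$ is a Carathéodory function with $G(x,\cdot)\in C^1(\mathbb R^N)\cap C^2(\mathbb R^N\setminus\{0\})$, $G(x,0)=0$ and $a(x,0)=0$. There are $c_1,c_2>0$ such that
$$
c_1|\xi|^{p-2}|\zeta|^2\le\nabla_\xi a(x,\xi)\zeta\cdot\zeta\le c_2|\xi|^{p-2}|\zeta|^2\qquad(\xi\ne0).
$$

$\underline{H(0)}$: $u_*$ and $u^*$ are measurable and $u_*\le0\le u^*$.

Let $E(v)=\int_\Omega G(x,\nabla v)\,dx$. With $\langle\ell,v\rangle=\int_\Omega fv\,dx-\int_{\Gamma_2}bv\,d\Gamma$, the weak form of Problem 1 is the following.

**Problem 2** *Given $\ell\in V^*$, find $u\in K$ such that $\langle E'(u)-\ell,z-u\rangle\ge0$ for all $z\in K$.*

Its unique solution $S(\ell)$ minimizes $E-\ell$ on $K$, and $S$ is bounded on bounded sets. Taylor's formula gives the standard two-sided estimate
$$
G(x,\xi+\zeta)-G(x,\xi)-a(x,\xi)\cdot\zeta\simeq(|\xi|+|\zeta|)^{p-2}|\zeta|^2. \tag{2.1}
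$$

Fix $\ell$, and put $u=S(\ell)$ and $\mu=E'(u)-\ell$. We use the quasi-norms of Barrett-Liu [1],
$$
P_t(v;D)=\int_D(|\nabla u|+t|\nabla v|)^{p-2}|\nabla v|^2dx,\qquad P_t(v)=P_t(v;\Omega),\qquad t\ge0 .
$$
The integrand is nondecreasing in $|\nabla v|$ and is zero where $\nabla v=0$. If $p<2$ and $t=0$, it is $+\infty$ where $\nabla u=0\neq\nabla v$. For $t>0$ define
$$
Q_t(v)=\frac{E(u+tv)-E(u)-t\langle E'(u),v\rangle}{t^2},\qquad
\Psi_t(v)=\begin{cases}Q_t(v)+t^{-1}\langle\mu,v\rangle&\text{if }u+tv\in K,\\+\infty&\text{otherwise,}\end{cases}
$$
and $\Phi_t(h)=\max_{v\in V}\{\langle h,v\rangle-\Psi_t(v)\}$ for $h\in V^*$. Then $Q_t\simeq P_t$ and both summands of $\Psi_t$ are nonnegative. The maximum defining $\Phi_t(h)$ is attained at
$$
v_t(h)=\frac{S(\ell+th)-S(\ell)}t .
$$

On $\Omega_0=\{\nabla u\ne0\}$ let $A=\nabla_\xi a(x,\nabla u)$. Let $\mathbb L$ be the Hilbert space of vector fields on $\Omega_0$ with inner product $\int_{\Omega_0}A\xi\cdot\zeta\,dx$. Finally, put
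$$
\mathcal B(v,z)=(\nabla v,\nabla z)_{\mathbb L},\qquad W=\{v\in V:P_0(v)<\infty\},
$$
$$
\mathcal R=\{v\in W:\ \langle\mu,v\rangle=0,\ u+tv\in K\text{ for some }t>0\}.
$$

**Lemma 3** *Let $p<2$. For $t\ge0$, measurable $D\subset\Omega$ and $v\in V$ with $P_t(v;D)<\infty$,*
$$
\|\nabla v\|_{p,D}\le C\big(P_t(v;D)\|\nabla u\|_{p,D}^{2-p}\big)^{1/2}+C\big(P_t(v;D)\,t^{2-p}\big)^{1/p}. \tag{2.2}
$$
*The space $(W,\mathcal B)$ is a Hilbert space embedded in $V$. On bounded sets, $E$ is strongly convex and $S:V^*\to V$ is Lipschitz. Moreover, $\Phi_t$ has gradient $v_t(\cdot)$, and*
$$
\Phi_t(h)=\frac1{t^2}\int_0^t\langle h,S(\ell+\tau h)-S(\ell)\rangle\,d\tau. \tag{2.3}
$$

***Proof*** Hölder's inequality gives
$$\|\nabla v\|_{p,D}^2\le P_t(v;D)\big(\|\nabla u\|_{p,D}+t\|\nabla v\|_{p,D}\big)^{2-p}.$$
This implies (2.2) and the embedding, and Fatou's lemma gives completeness. The same inequality with an arbitrary base point, combined with (2.1), gives strong convexity and hence the Lipschitz property. Finally, $v_t(\cdot)$ is a continuous selection of $\partial\Phi_t$, so it is the gradient. Integration along $[0,h]$ yields (2.3). □

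**Lemma 4** *If $v\in W$, then $Q_t(v)\to\frac12\mathcal B(v,v)$ as $t\downarrow0$. Suppose that $t_n\downarrow0$ and $Q_{t_n}(v_n)$ is bounded.*

(i) *If $p<2$, then $(v_n)$ is bounded in $V$. If $v_n\rightharpoonup v$ in $V$, then $v\in W$ and $\frac12\mathcal B(v,v)\le\liminf Q_{t_n}(v_n)$.*

(ii) *If $p>2$, then $(\nabla v_n)$ is bounded in $\mathbb L$. If $\nabla v_n\rightharpoonup\xi$ in $\mathbb L$, then $\frac12\|\xi\|_{\mathbb L}^2\le\liminf Q_{t_n}(v_n)$.*

***Proof*** The first claim follows from (2.1) and dominated convergence. The bounds follow from (2.2) if $p<2$, and from $P_0\le P_t$ if $p>2$.

Let $G_t(x,\cdot)$ be the integrand of $Q_t$ and $G_t^*$ its convex conjugate. On $\Omega_0$ we have $G_t(x,\xi)\to\frac12A\xi\cdot\xi$, and therefore $G_t^*(x,\zeta)\to\frac12A^{-1}\zeta\cdot\zeta$. By (2.1),
$$0\le G_t^*(x,\zeta)\le C|\nabla u|^{2-p}|\zeta|^2+Ct^{p'-2}|\zeta|^{p'},$$
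where the last term can be omitted if $p>2$. In particular, $G_t^*\to0$ off $\Omega_0$ if $p<2$. Take a bounded field $\zeta$, supported in some set $\{|\nabla u|>\delta\}$ if $p>2$. Pass to the limit in
$$Q_{t_n}(v_n)\ge\int_\Omega\big(\zeta\cdot\nabla v_n-G^*_{t_n}(x,\zeta)\big)dx$$
by dominated convergence, and take the supremum over $\zeta$. □

## 3 Directional differentiability for singular complementarity systems

In this section $1<p<2$ and $d=u-u_*$. Let $\mathcal K$ be the closure of $\mathcal R$ in $W$. Let $\mathcal T_*$ be the closure in $W$ of
$$\{z\in W:\ 0\le z\le Cd\text{ for some }C>0\},$$
and define $\mathcal T^*$ in the same way with $u^*-u$ in place of $d$.

These three cones are convex, hence weakly closed. Each therefore contains the $L^p$ limit of any sequence of its elements that is bounded in $W$. We use this fact repeatedly. It shows, for example, that
$$
w\in\mathcal T_*,\quad z\in W,\quad0\le z\le w\quad\Longrightarrow\quad z\in\mathcal T_*, \tag{3.1}
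$$
because approximants $z_n$ of $w$ can be replaced by $\min\{z,z_n\}$. It also shows that a nonnegative $w\in W$ lies in $\mathcal T_*$ once all truncations $(\min\{w,M\}-\varepsilon)^+$ do.

We call $v$ a *limit direction* if there are $t_n\downarrow0$ and $v_n\rightharpoonup v$ in $V$ with $\sup_n\Psi_{t_n}(v_n)<\infty$. The next proposition combines the lattice argument of [12, 16] with the epi-convergence argument of [8, 9]. The real work will be to verify its hypothesis.

**Proposition 5** *Assume that every limit direction $v$ satisfies $v^-\in\mathcal T_*$ and $v^+\in\mathcal T^*$. Then $\mathcal K$ is the set of limit directions, and*
$$\mathcal K=\{v\in W:\ v^-\in\mathcal T_*,\ v^+\in\mathcal T^*,\ \langle\mu,v\rangle=0\}.$$
*The map $S:V^*\to V$ is Hadamard directionally differentiable at $\ell$, and $v=S'(\ell;h)$ is the unique solution of*
$$
v\in\mathcal K,\qquad\mathcal B(v,z-v)\ge\langle h,z-v\rangle\quad\text{for all }z\in\mathcal K. \tag{3.2}
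$$

***Proof*** Denote the displayed set by $\mathcal K'$. Elements of $\mathcal K$ are limit directions, by Lemma 4 and a diagonal argument. Limit directions belong to $\mathcal K'$, since $0\le\langle\mu,v_n\rangle\le Ct_n$.

Let $v\in\mathcal K'$. We have $\mu\le0$ on $\mathcal T_*$ and $\mu\ge0$ on $\mathcal T^*$, so $\langle\mu,v^\pm\rangle=0$. Choose $z_n\to v^-$ in $W$ with $0\le z_n\le C_nd$, and put $y_n=\min\{z_n,v^-\}$. By (3.1), both $y_n$ and $v^--y_n$ lie in $\mathcal T_*$. Hence $\langle\mu,y_n\rangle=0$ and $-y_n\in\mathcal R$. It follows that $-v^-\in\mathcal K$, and likewise $v^+\in\mathcal K$. The three sets therefore coincide.

Now let $v$ solve (3.2), so that $v$ minimizes $I_0(z)=\frac12\mathcal B(z,z)-\langle h,z\rangle$ on $\mathcal K$. Put $I_t=\Psi_t-h$ and $v_t=v_t(h)$. The family $v_t$ is bounded and $I_t(v_t)\le0$, so its weak cluster points are limit directions. Lemma 4 gives $\liminf I_t(v_t)\ge I_0(v)$. For $z\in\mathcal R$, strong convexity yields
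$$c\limsup_{t\downarrow0}\|z-v_t\|_V^2\le\limsup_{t\downarrow0}\big(I_t(z)-I_t(v_t)\big)\le I_0(z)-I_0(v),$$
with $c>0$ independent of $z$. Letting $z\to v$ in $W$ shows that $v_t\to v$ in $V$. The Hadamard property follows because $S$ is locally Lipschitz. □

In the rest of this section the radii $r,\rho,R$ are small powers of $2$. We write $z_{x,r}$ for the mean of $z$ over $B_r(x)\setminus B_{r/2}(x)$. A nonnegative function $w$ *vanishes at* $x$ if $w_{x,r}\to0$ as $r\to0$. Equivalently, its means over $B_r(x)$ tend to zero. Put
$$e(x,r)=r^{1-N/p-\beta}\|\nabla u\|_{p,B_r(x)}.$$

**Lemma 6** *If $B_R(x)\subset\Omega$, $\rho<R$, $t\ge0$ and $P_t(z)<\infty$, then*
$$
|z_{x,\rho}-z_{x,R}|\le C\Big(P_t(z)\sum_{\rho<r\le R}e(x,r)^{2-p}\Big)^{1/2}+C\Big(P_t(z)(t\rho^{-\beta})^{2-p}\Big)^{1/p}. \tag{3.3}
$$
*If $\sum_re(x,r)^{2-p}<\infty$ and $\|d\|_{\infty,B_r(x)}=o(r^\beta)$, then $v^-$ vanishes at $x$ for every limit direction $v$.*

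***Proof*** Since $\beta(2-p)=N-p$, estimate (2.2) gives, for $D\subset B_r(x)$,
$$
r^{1-N/p}\|\nabla z\|_{p,D}\le C\big(P_t(z;D)e(x,r)^{2-p}\big)^{1/2}+C\big(P_t(z;D)(tr^{-\beta})^{2-p}\big)^{1/p}. \tag{3.4}
$$
For $D=B_r(x)\setminus B_{r/4}(x)$, the left side controls $|z_{x,r}-z_{x,r/2}|$ by Poincaré's inequality. These annuli have bounded overlap, so summation and the Cauchy-Schwarz inequality give (3.3).

Let $(t_n,v_n)$ generate $v$. Then $v_n^-\le d/t_n$ and $P_{t_n}(v_n^-)\le C$. Fix $T>1$ and let $\rho_n$ be the smallest dyadic radius with $\rho_n^\beta\ge Tt_n$. The assumption on $d$ gives $(v_n^-)_{x,\rho_n}\to0$. Since $v_n^-\to v^-$ in $L^p$, (3.3) implies
$$(v^-)_{x,R}\le C\Big(\sum_{r\le R}e(x,r)^{2-p}\Big)^{1/2}+CT^{-(2-p)/p}.$$
Let $T\to\infty$ and then $R\to0$. □

We exclude contact at the boundary by the following hypothesis.

$\underline{H(1)}$: There is $\delta>0$ such that $u_*+\delta\le u\le u^*-\delta$ a.e. in a neighbourhood of $\Gamma$.

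We also need Serrin's estimates [18, Theorems 5 and 8]. Fix $q_0\in(N/p,N)$. A weak solution $z$ of $-\operatorname{div}a(x,\nabla z)=F\in L^{q_0}$ is locally Hölder continuous. If $z\ge0$ in $B_{6r}(x)$, then
$$
\sup_{B_{2r}(x)}z\le C\big(z(x)+k(x,r)\big),\qquad k(x,r)=\big(r^{p-N/q_0}\|F\|_{q_0,B_{6r}(x)}\big)^{\frac1{p-1}}. \tag{3.5}
$$
These results use only the bounds $|a(x,\xi)|\le C|\xi|^{p-1}$ and $a(x,\xi)\cdot\xi\ge c|\xi|^p$.

**Theorem 7** *Let $1<p<2$, let (D) hold, and let $u_*<0<u^*$ be constants. Suppose that $\ell\in V^*$ agrees on $C_c^\infty(\Omega)$ with some $f\in L^q(\Omega)$, and that either $\Gamma_1=\Gamma$ or $H(1)$ holds. Then the conclusions of Proposition 5 hold. The cone $\mathcal K$ consists of those $v\in W$ with $\langle\mu,v\rangle=0$ for which $v^-$ vanishes at every point of $\{u=u_*\}$ and $v^+$ vanishes at every point of $\{u=u^*\}$.*

***Proof*** Note that $\sigma\ge0$ forces $q\ge N$.

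*Step 1: an equation for $u$.* We first derive a Lewy-Stampacchia bound. Let $0\le\varphi\in C_c^\infty(\Omega)$ and $\chi=\min\{d/\varepsilon,1\}$. Then $u-\tau\varphi\chi\in K$ for small $\tau>0$, and $a(x,\nabla u)\cdot\nabla\chi\ge0$. Hence
$$\int_\Omega\chi\,a(x,\nabla u)\cdot\nabla\varphi\,dx\le\int_\Omega|f|\varphi\,dx.$$
Let $\varepsilon\to0$, using that $\nabla u=0$ a.e. on $\{d=0\}$. Together with the same argument at the upper obstacle, this gives
$$
-\operatorname{div}a(x,\nabla u)=F\ \text{ in }\Omega,\qquad|F|\le|f|. \tag{3.6}
$$
Thus $u$ is continuous in $\Omega$. If $\Gamma_1=\Gamma$, bi-Lipschitz flattening and odd reflection preserve Serrin's structure conditions. Then $u\in C(\overline\Omega)$ with $u=0$ on $\Gamma$, so $H(1)$ holds in this case too.

For small $s$, the sets $\{d\le s\}$ are therefore compact in $\Omega$ and decrease to $\mathcal C=\{d=0\}$. We extend $F$ by zero and take all radii small compared with the distance from these sets to $\Gamma$.

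*Step 2: growth away from the obstacle.* Test (3.6) with $\eta^pd$, where $\eta$ is a cut-off function between $B_r(x)$ and $B_{2r}(x)$. By (3.5) and the bound $\int_{B_{2r}(x)}|F|\le Cr^{N-p}k(x,r)^{p-1}$, we obtain
$$
e(x,r)\le Cr^{-\beta}\big(d(x)+k(x,r)\big). \tag{3.7}
$$
We claim that
$$
\omega(R):=\sup_x\sum_{r\le R}\big(r^{-\beta}k(x,r)\big)^{2-p}\longrightarrow0\qquad(R\to0). \tag{3.8}
$$
Let $F_r=\|F\|_{q,B_{6r}(x)\setminus B_{3r}(x)}$. Hölder's inequality on annuli and (1.1) give
$$\big(r^{-\beta}k(x,r)\big)^{p-1}\le Cr^\sigma\sum_{i\ge0}2^{-iN(1/q_0-1/q)}F_{2^{-i}r}.$$
We have to sum the $(p'-2)$-th powers of these quantities. If $\sigma>0$, they decay geometrically. If $\sigma=0$ and $p'\ge2N$, then
$$q=\frac{N(p'-2)}{p'-N}\le p'-2.$$
Young's convolution inequality then gives $\omega(R)\le C\sup_x\|F\|_{q,B_{6R}(x)}^{p'-2}$, which tends to zero. This proves (3.8).

By (3.5), (3.7), (3.8) and Lemma 6, the negative part of every limit direction vanishes at every point of $\mathcal C$. By symmetry, truncation and Proposition 5, it remains to prove the following claim:

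> If $w\in W$ is bounded, nonnegative and vanishes at every point of $\mathcal C$, then $w_\varepsilon=(w-\varepsilon)^+\in\mathcal T_*$ for every $\varepsilon>0$.

*Step 3: an estimate on $\{d\le s\}$.* By (3.3) with $t=0$ and (3.7),
$$|w_{x,\rho}-w_{x,R}|\le C_1\big(\omega(R)+(d(x)\rho^{-\beta})^{2-p}\big)^{1/2}.$$
Fix $R$ and $T\ge1$ with $C_1(\omega(R)+T^{p-2})^{1/2}<\varepsilon/2$. Letting $\rho\to0$ gives $w_{x,R}<\varepsilon/2$ for $x\in\mathcal C$. By continuity and compactness, the same holds on $\{d\le s\}$ for small $s$. Let $\rho$ be the smallest dyadic radius with $\rho^\beta\ge Ts$. Then
$$
w_{x,\rho}\le\varepsilon\qquad\text{whenever }d(x)\le s. \tag{3.9}
$$
From now on constants may depend on $w$ and $\varepsilon$, but not on $s$ or $x$.

Fix such an $x$, and put $B=B_\rho(x)$ and $\gamma=(p-1)/2$. For $y\in B$ and $r\le2\rho$, estimates (3.5) and (3.8) give $d(y)+k(y,r)\le C\rho^\beta$. By (3.7) and Hölder's inequality,
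$$\int_{B_r(y)}|\nabla u|^{2-p}\,dz\le Cr^N(\rho^\beta/r)^{2-p}.$$
Consequently,
$$\int_B|y-z|^{1-N-\gamma}|\nabla u(z)|^{2-p}dz\le C\rho^{N-p}\sum_{r\le2\rho}r^{p-1-\gamma}\le C\rho^{N-1-\gamma}.$$
For a.e. $y\in B$ we have $|w(y)-w_{x,\rho}|\le C\int_B|y-z|^{1-N}|\nabla w|\,dz$; see [11, Lemma 7.16]. The Cauchy-Schwarz inequality and (3.9) now give
$$w_\varepsilon(y)^2\le C\rho^{N-1-\gamma}\int_{B\cap\Omega_0}|y-z|^{1-N+\gamma}|\nabla u|^{p-2}|\nabla w|^2dz.$$
Since $q\ge N$, we have $\int_B|F(y)||y-z|^{1-N+\gamma}dy\le C\rho^{1+\gamma-N/q}$. Also $N-N/q=\beta+\sigma\ge\beta$. Hence
$$\int_B|F|w_\varepsilon^2\,dy\le C\rho^\beta P_0(w;B).$$
Covering $\{d\le s\}$ by such balls with bounded overlap, we conclude that
$$
\int_{\{d\le s\}}|F|\,w_\varepsilon^2\,dx\le Cs. \tag{3.10}
$$

*Step 4: the solution as a cut-off function.* Put $X_s=s^{-2}\int_{\{d<s\}}w_\varepsilon^2|\nabla u|^pdx$. Testing (3.6) with $w_\varepsilon^2(s-d)^+$ and using (3.10), we get
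$$
X_s\le\frac Cs\int_{\{d<s\}}w_\varepsilon|\nabla u|^{p-1}|\nabla w|\,dx+\frac Cs\int_{\{d<s\}}|F|w_\varepsilon^2\,dx\le CX_s^{1/2}P_0(w)^{1/2}+C.
$$
Thus $X_s$ is bounded. The functions $z_s=w_\varepsilon\min\{d/s,1\}$ satisfy
$$0\le z_s\le Cd/s,\qquad P_0(z_s)\le2P_0(w)+2X_s.$$
They converge to $w_\varepsilon$ in $L^p$, because $w=0$ a.e. on $\mathcal C$. Therefore $w_\varepsilon\in\mathcal T_*$. □

We turn to variable obstacles.

**Theorem 8** *Let $1<p<2$, let $H(1)$ hold, and suppose that $u,u_*,u^*\in C^1(\Omega)$. The conclusions of Proposition 5 hold in each of the following cases:*

(i) *$\nabla u\ne0$ on $\{u=u_*\}\cup\{u=u^*\}$;*

(ii) *$N=2$ and $u,u_*,u^*\in C^{1,\alpha}_{\rm loc}(\Omega)$ for some $\alpha>0$.*

***Proof*** Let $(t_n,v_n)$ generate a limit direction $v$. Put $w_n=\min\{v_n^-,M\}$, $w=\min\{v^-,M\}$ and $w_\varepsilon=(w-\varepsilon)^+$. It suffices to show that $w_\varepsilon\in\mathcal T_*$. The set $\mathcal C=\{d=0\}$ is compact. Every bounded nonnegative element of $W$ that is zero near $\mathcal C$ belongs to $\mathcal T_*$.

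We first show that $\eta w_\varepsilon\in\mathcal T_*$ for $0\le\eta\in C_c^\infty(\Omega_0)$. Let a tilde denote mollification at scale $t_n$. On a compact neighbourhood of $\operatorname{supp}\eta$ in $\Omega_0$, split $\nabla w_n=\xi_n+\zeta_n$ according to whether $|\nabla w_n|\le1/t_n$ or not. The bound on $P_{t_n}(w_n)$ gives $\|\xi_n\|_2\le C$ and $\|\zeta_n\|_1\le Ct_n$.

Since $w_n$ is uniformly bounded, $|\tilde\zeta_n|\le|\nabla\tilde w_n|+|\tilde\xi_n|\le C/t_n$. Thus $\tilde\zeta_n$ is bounded in $L^2(\operatorname{supp}\eta)$, and $\eta(\tilde w_n-\varepsilon)^+$ is bounded in $W$. This function is zero near $\mathcal C$ for large $n$, because $w_n\le d/t_n$ and $d=|\nabla d|=0$ on $\mathcal C$. Its $L^p$ limit $\eta w_\varepsilon$ therefore lies in $\mathcal T_*$.

In case (i), choose $0\le\eta\le1$ with $\eta=1$ near $\mathcal C$, and write $w_\varepsilon=\eta w_\varepsilon+(1-\eta)w_\varepsilon$.

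In case (ii) we have $\beta=1$. At a point $x$ of $\mathcal C_0=\mathcal C\setminus\Omega_0$ we have $e(x,r)\le Cr^\alpha$ and $\|d\|_{\infty,B_r(x)}=o(r)$. Lemma 6 and (3.4) show that $w(x+r\,\cdot)\to0$ in $W^{1,p}(B_1)$. By Fubini's theorem and the embedding $W^{1,p}(\mathbb S^1)\subset C(\mathbb S^1)$, the trace of $w_\varepsilon$ is zero on arbitrarily small circles centred at $x$.

Cover $\mathcal C_0$ by finitely many open discs of radius less than $\delta$ bounded by such circles, and let $O$ be their union. Then $z=w_\varepsilon\mathbf 1_{\Omega\setminus O}$ belongs to $W$. Choose $\eta\in C_c^\infty(\Omega_0)$ with $0\le\eta\le1$ and $\eta=1$ near $\mathcal C\setminus O$. By (3.1), $\eta z\in\mathcal T_*$, while $(1-\eta)z$ is zero near $\mathcal C$. Hence $z\in\mathcal T_*$. Finally,
$$P_0(w_\varepsilon-z)\le P_0\big(w;\{\operatorname{dist}(\cdot,\mathcal C_0)<\delta\}\big)\longrightarrow P_0(w;\mathcal C_0)=0\qquad(\delta\to0).\qquad\square$$

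***Remark 9*** For the $p$-Laplacian with a bounded source and $C^{1,\alpha}$ obstacles, the local Hölder continuity of $\nabla u$ is known; see Lieberman [14].

## 4 Sharpness of the differentiability condition

In this section $a(x,\xi)=|\xi|^{p-2}\xi$, the obstacles $u_*<0<u^*$ are constants, and $1<q\le\infty$ is such that $L^q(\Omega)$ embeds in $V^*$.

Oscillation between two sequences of scales is a familiar source of nondifferentiable projections; see Shapiro [19]. There it is built into the convex set. Here the set is fixed, and the oscillation has to be produced by the solution. We use the following building block.

**Lemma 10** *Let $1<p<2$ and suppose that (D) fails. For each $\varepsilon>0$ there are $0<r_1<r_2<\varepsilon$, $0<s\le\varepsilon$, $H\in C^2(\mathbb R^N)$ and a Lipschitz function $\eta:\mathbb R^N\to[0,1]$ with the following properties.*

(i) *$H=\eta=0$ in $B_{r_1}$. Outside $B_{r_2}$, $H=s$ and $\eta=1$. Everywhere, $s\eta\le H\le\varepsilon$.*

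(ii) *$\|\Delta_pH\|_{q,\mathbb R^N}\le\varepsilon$.*

(iii) *$\int(|\nabla H|+s|\nabla\eta|)^{p-2}|\nabla\eta|^2dx\le\varepsilon$.*

(iv) *Let $D=\{r_1/2<|x|<2r_2\}$, and let $v\in W^{1,p}(D)$ satisfy $\nabla v=0$ a.e. on $\{\nabla H=0\}$. Its constant values $v_{\rm in}$ for $|x|<r_1$ and $v_{\rm out}$ for $|x|>r_2$ satisfy*
$$|v_{\rm in}-v_{\rm out}|^2\le\varepsilon\int_{D\cap\{\nabla H\ne0\}}|\nabla H|^{p-2}|\nabla v|^2dx.$$

***Proof*** Consider the scaling $H\mapsto\lambda^\beta H(\cdot/\lambda)$, $\eta\mapsto\eta(\cdot/\lambda)$, $s\mapsto\lambda^\beta s$. It preserves (iii) and (iv), because $(\beta-1)(2-p)=N-2$. It multiplies $\|\Delta_pH\|_q$ by $\lambda^{-\sigma}$, and $\sigma\le0$. We may therefore arrange the smallness of $r_2$, $s$ and $\sup H$ at the end, by taking $\lambda$ small.

Let $\phi\in C^2(\mathbb R)$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\phi'(\tau)=c(\tau(1-\tau))^{p'-1}$ on $[0,1]$. Then $(\phi')^{p-1}$ is Lipschitz. For $0<\theta\le r_1$, the radial step
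$$H_1(x)=s\,\phi\big((|x|-r_1)/\theta\big)$$
has bounded $p$-Laplacian. Suppose that $v$ is constant on each side of the step. The Cauchy-Schwarz inequality along rays shows that its jump $[v]$ satisfies
$$
[v]^2\le Cs^{2-p}\theta^{p-1}r_1^{1-N}\int_{\{r_1<|x|<r_1+\theta\}}|\nabla H_1|^{p-2}|\nabla v|^2dx. \tag{4.1}
$$

*Case $\sigma<0$.* Take $r_1=1$, $r_2=3$, $H=H_1$ and $\eta=\min\{(|x|-2)^+,1\}$. The integral in (iii) is at most $Cs^{p-2}$, so (iii) holds for large $s$. By (4.1), a small $\theta$ then gives (iv). The final scaling gives (ii).

*Case $\sigma=0$ and $p'<2N$.* Take $r_1=\theta=1/8$. Fix $s$ so small that the constant in (4.1) is at most $\varepsilon$ and $\|\Delta_pH_1\|_q\le\varepsilon/2$. We shall surround the step by a wide hill $H_2$, crossed by a narrow flat channel.

In this case $q\ge N$ and $(p'-2)/q=(p'-N)/N<1$. Moreover,
$$\Big(1-\frac{N-1}q\Big)(p'-2)=\frac{p'}N+N-3<N-1 .$$
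We can therefore choose positive numbers $\kappa$ and $\gamma$ with
$$
1-\frac{N-1}q<\kappa<\frac{N-1}{p'-2},\qquad\frac1q<\gamma<\frac1{p'-2}. \tag{4.2}
$$

Let $r=|x|$, let $\vartheta\in[0,\pi]$ be the angle between $x$ and $e_N$, and put $m=1+\kappa/(p-1)$. For $0<\delta<1$ define
$$\Theta_0(\vartheta)=\int_0^\vartheta m\tau^{m-1}\big(1-\phi(\tau-1)\big)d\tau,\qquad\Theta(\vartheta)=\Theta_0(\vartheta)\,\phi(2\vartheta/\delta-1).$$
The function $\Theta$ is zero on $[0,\delta/2]$, equals $\vartheta^m$ on $[\delta,1]$, and is constant on $[2,\pi]$. Both $\Theta$ and $\Theta'\ge0$ are bounded uniformly in $\delta$. Where $\Theta'>0$,
$$
(\Theta')^{p-2}\big(|\Theta''|+\Theta'/\vartheta\big)\le C\vartheta^{\kappa-1}, \tag{4.3}
$$
with $C$ independent of $\delta$. On $[\delta/2,\delta]$ this follows by scaling and the boundedness of $(\phi')^{p-2}\phi''$.

Next fix $U_+\in C^2([1,\infty))$ that is positive on $[1,2)$, is zero on $[2,\infty)$, and has $3/2$ as its only critical point in $[1,2)$. We require it to equal $r^\beta$ near $1$, a constant minus $|r-3/2|^{p'}$ near $3/2$, and $(2-r)^{p'}$ just to the left of $2$. For $L\ge e$ put
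$$U(r)=r^\beta\phi(2r-1)\quad(r\le L),\qquad U(r)=L^\beta U_+(r/L)\quad(r\ge L).$$
Since $\beta(p-1)-p=-N/q$, we have, wherever $U'\ne0$,
$$
|U'|^{p-2}|U''|+\frac{|U'|^{p-1}}r+\frac{U^{p-2}|U'|}{r^{p-1}}+\frac{U^{p-1}}{r^p}\le Cr^{-N/q}, \tag{4.4}
$$
with $C$ independent of $L$. Set $r_2=2L$ and
$$H=H_1+H_2,\qquad H_2=\alpha\,U(r)\Theta(\vartheta),\qquad\alpha^{p-1}=(\log L)^{-\gamma}.$$
Let $\eta=\log r/\log L$ for $1\le r\le L$, extended by $0$ and $1$. Then (i) holds, apart from the smallness left to the scaling.

The gradient of $H$ is zero on the connected open set
$$\{1/4<r<1/2\}\cup\{1/4<r<4L,\ \vartheta<\delta/2\}\cup\{2L<r<4L\}.$$
A function $v$ as in (iv) is constant on this set. Thus (4.1) gives (iv) for every $\delta>0$.

To verify (ii), we use the polar coordinate bounds
$$|\nabla H_2|\ge\alpha\max\{|U'|\Theta,\ U\Theta'/r\},$$
$$|\nabla^2H_2|\le C\alpha\Big[\Big(|U''|+\frac{|U'|}r\Big)\Theta+\frac{|U'|\Theta'}r+\frac U{r^2}\Big(|\Theta''|+\frac{\Theta'}\vartheta\Big)\Big].$$
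Use the first lower bound with the first term in the bracket, and the second with the other two terms. Since $p<2$, (4.3) and (4.4) give
$$|\nabla H_2|^{p-2}|\nabla^2H_2|\le C\alpha^{p-1}r^{-N/q}(1+\vartheta^{\kappa-1})\quad\text{on }\{\nabla H_2\neq0\}.$$
For fixed $\delta$ the right side is bounded on this set. The continuous field $|\nabla H_2|^{p-2}\nabla H_2$ is therefore Lipschitz, and its derivative is zero a.e. on its zero set. By (4.2), $\vartheta^{\kappa-1}\in L^q(\mathbb S^{N-1})$. Hence, uniformly in $\delta$,
$$\|\Delta_pH_2\|_q\le C(\log L)^{1/q-\gamma}.$$

Finally, the integrand in (iii) is at most $s^{p-2}|\nabla\eta|^p$, so we may let $\delta\to0$ by dominated convergence. For $1<r<L$ we have $|\nabla(r^\beta\Theta_0)|\ge cr^{\beta-1}\vartheta^{m-1}$. The limit is therefore at most
$$\frac{C\alpha^{p-2}}{(\log L)^2}\int_1^L\frac{dr}r\int_0^\pi\vartheta^{N-2-\kappa(p'-2)}d\vartheta\le C(\log L)^{\gamma(p'-2)-1}.$$
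Both powers of $\log L$ are negative by (4.2). Since $\Delta_pH=\Delta_pH_1+\Delta_pH_2$, choosing $L$ large and then $\delta$ small gives (ii) and (iii). □

**Theorem 11** *Let $1<p<2$ and suppose that (D) fails. There are $f\in L^q(\Omega)$ and $h\in C_c^\infty(\Omega)$ such that $t\mapsto\int_\Omega h\,S(f+th)\,dx$ has no right derivative at $0$.*

***Proof*** We may assume that $\overline{B_{3r_0}}\subset\Omega$. Put $\eta_0=1-\phi(|x|/r_0-2)$. Choose a smooth $h\le0$, supported in $\{r_0<|x|<2r_0\}$, with $\int h=-1$. We write $\Phi_t(h;\ell)$ to display the base point. By (2.3), it suffices to find $f$ for which $\Phi_t(h;f)$ has no limit as $t\downarrow0$.

Take blocks $(H_k,\eta_k,s_k)$ from Lemma 10, with parameters $\varepsilon_k$ and radii $r_{1,k},r_{2,k}$. We require
$$2\varepsilon_1<r_0,\qquad4\varepsilon_{k+1}<r_{1,k},\qquad\sum_k\varepsilon_k\le\varepsilon_0\le|u_*|/2.$$
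Further smallness conditions are imposed below. The annuli in Lemma 10(iv) are then disjoint. Set
$$u_k=\eta_0\Big(u_*+\sum_{i\le k}H_i\Big),\qquad f_k=-\Delta_pu_k=\Big|u_*+\sum_{i\le k}s_i\Big|^{p-1}\Delta_p\eta_0-\sum_{i\le k}\Delta_pH_i .$$
We have $u_*\le u_k\le0$, so $u_k=S(f_k)$ with multiplier zero. Also $\|f_k-f_{k-1}\|_q\le C\varepsilon_k$. Hence $f_k\to f$ in $L^q$, and
$$u=S(f)=\eta_0\Big(u_*+\sum_iH_i\Big)$$
has multiplier zero as well.

*A lower bound along $t=s_k$.* For $0<\theta\le1$ let $v=-\theta\eta_0\eta_k$. Then $\langle h,v\rangle=\theta$, and $u+s_kv\in K$ by Lemma 10(i). On the outer shell $|\nabla u|\ge\frac12|u_*||\nabla\eta_0|$. Together with Lemma 10(iii), this gives
$$\Psi_{s_k}(v)\le C_0(\theta^2+\varepsilon_k),$$
where $C_0\ge1$ does not depend on the blocks. Taking $\theta=1/(2C_0)$ yields
$$
\liminf_{k\to\infty}\Phi_{s_k}(h;f)\ge\frac1{4C_0}. \tag{4.5}
$$

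*An upper bound along another sequence.* Fix $k$ and take $f_k$ as the base point. By Lemma 4, every weak cluster point $v$ of $v_t(h)$ belongs to the space $W$ associated with $u_k$. It is therefore constant on each flat annulus of $u_k$. It is nonnegative on $B_{r_{1,k}}$, where $u_k=u_*$. Adding its jumps across the $k$ blocks, we obtain from Lemma 10(iv) and the Cauchy-Schwarz inequality that
$$\langle h,v\rangle\le(\varepsilon_0P_0(v))^{1/2}.$$
Since $\mathcal B(v,v)\ge(p-1)P_0(v)$, Lemma 4 gives
$$\limsup_{t\downarrow0}\Phi_t(h;f_k)\le\sup_{X\ge0}\Big(\sqrt{\varepsilon_0X}-\frac{p-1}2X\Big)=\frac{\varepsilon_0}{2(p-1)}.$$
Fix $\varepsilon_0$ at the outset so that this is less than $1/(8C_0)$.

We now choose the blocks inductively. Given the first $k$ blocks, pick $0<\tau_k<1/k$ with $\Phi_{\tau_k}(h;f_k)<1/(8C_0)$. By (2.3), this inequality persists on a closed $L^q$ ball of some radius $\delta_k>0$ about $f_k$. Require $C\varepsilon_i\le2^{-i}\delta_k$ for all $i>k$. Each $\varepsilon_i$ is subject to finitely many such conditions. The resulting $f$ satisfies $\Phi_{\tau_k}(h;f)<1/(8C_0)$ for all $k$. By (4.5), $\Phi_t(h;f)$ has no limit. □

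**Corollary 12** *Consider the $p$-Laplacian, $1<p<\infty$, with $\Gamma_1=\Gamma$ and constant obstacles $u_*<0<u^*$. Let $1<q\le\infty$ be such that $L^q(\Omega)$ embeds in $V^*$. The following are equivalent.*

(i) *$S:V^*\to V$ is Hadamard directionally differentiable at every $f\in L^q(\Omega)$.*

(ii) *For all $f,h\in L^q(\Omega)$, the function $t\mapsto\int_\Omega h\,S(f+th)\,dx$ has a finite right derivative at $0$.*

(iii) *Either $p=2$, or $p<2$ and (D) holds.*

***Proof*** Theorem 7 and Mignot's theorem [16] show that (iii) implies (i), and (i) clearly implies (ii). If $p<2$ and (D) fails, Theorem 11 excludes (ii). If $p>2$, take $0\ne z\in C_c^\infty(\Omega)$ and $h=-\Delta_pz$. Then $S(th)=t^{1/(p-1)}z$ for small $t>0$, so (ii) fails at $f=0$. □

***Remark 13*** The counterexample need not be rough. Suppose $N>p'$, and use the radial blocks with $\phi'(\tau)=c\exp(-1/(\tau(1-\tau)))$. Then $\Delta_pH$ is smooth, and scaling multiplies its derivatives of order $n$ by $\lambda^{(N-p')/(p'-2)-n}$. The same proof gives $f\in C_c^n(\Omega)$ for any integer $0\le n<(N-p')/(p'-2)$. For $N\ge3$, this bound tends to infinity as $p\uparrow2$.

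## 5 Simultaneous distributed-boundary optimal control problems

We return to $H(a)$ and $H(0)$. Choose $1<q,\hat q<\infty$ such that $v\mapsto(v,-v|_{\Gamma_2})$ is a compact embedding of $V$ into
$$Y=L^{q'}(\Omega)\times L^{\hat q'}(\Gamma_2).$$
We identify $V$ with its image. Controls $c=(f,b)$ belong to $\Lambda=Y^*$ and act on $V$ by restriction. The choice $q=\hat q=p'$ gives the control space of [5].

**Problem 14** *Minimize $J_1(S(c))+J_2(c)$ over $c\in\Lambda$.*

$\underline{H(J)}$: $J_2$ is Fréchet differentiable on $\Lambda$, and one of the following holds:

(a) $J_1\in C^1(Y)$ and $J_1$ is bounded below;

(b) $p<2$ and $J_1$ is Fréchet differentiable on $V$.

For $p<2$, the gradient tracking cost of [5, Example 17] satisfies (b).

Given $\bar c\in\Lambda$, we use the notation of Section 2 with $\ell=\bar c$. Put
$$u=S(\bar c),\qquad j=J_1'(u),\qquad\pi=-J_2'(\bar c)\in Y.$$
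The element $\pi$ will be the adjoint state. Define the upper second epi-derivative of the energy by
$$\Psi(y)=\inf\Big\{\limsup_{t\downarrow0}\Psi_t(v_t):\ v_t\in V,\ v_t\to y\text{ in }Y\Big\}.$$
For $M>0$, convex duality gives
$$
\Psi_t^M(y):=\inf_{v\in V}\{\Psi_t(v)+M\|v-y\|_Y\}=\sup_{\|h\|_\Lambda\le M}\{\langle h,y\rangle-\Phi_t(h)\}. \tag{5.1}
$$
Since $\Psi_t\ge0$, a diagonal argument shows that
$$
\Psi=\sup_M\ \limsup_{t\downarrow0}\Psi_t^M. \tag{5.2}
$$
Hence $\Psi$ is convex and lower semicontinuous. It is positively homogeneous of degree two, and $\Psi(0)=0$. If $p<2$, Lemma 4 shows that $\operatorname{dom}\Psi$ consists of limit directions, and in particular lies in $W$.

**Theorem 15** *Assume $H(a)$, $H(0)$ and $H(J)$. If $\bar c$ is a local minimizer of Problem 14, then $\pi\in\operatorname{dom}\Psi$ and*
$$
\Psi(y+s\pi)\le\Psi(y)+s\langle j,y\rangle+\frac{s^2}2\langle j,\pi\rangle\qquad\text{for all }y\in\operatorname{dom}\Psi,\ s>0. \tag{5.3}
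$$

***Proof*** Put $D_t(v)=(J_1(u+tv)-J_1(u))/t$ in case (a), and $D_t(v)=\langle j,v\rangle$ in case (b). Fix $M$. We claim that
$$
\langle h,v+\pi\rangle-\Phi_t(h)\le\Psi_t(v)+D_t(v)+\tfrac12\langle j,\pi\rangle+o(1)\qquad(t\downarrow0), \tag{5.4}
$$
uniformly for $v\in V$ and $\|h\|_\Lambda\le M$.

*Case (a).* We add a small multiple of the cost to the energy. For $0\le s\le1$ let
$$m(s)=\min_{v\in V}\{\Psi_t(v)-\langle h,v\rangle+sD_t(v)\}.$$
A minimizer $v_s$ exists by coercivity and compactness. The function $z=u+tv_s$ minimizes $E-\bar c-th+tsJ_1$ on $K$. Comparison with $u$ gives
$$(E-\bar c)(z)\le(E-\bar c)(u)+Ct(1+\|z\|_V).$$
Since $u$ is the unique minimizer of $E-\bar c$ on $K$, it follows that $z\rightharpoonup u$ in $V$ and $z\to u$ in $Y$ as $t\downarrow0$, uniformly in $s$ and $h$.

The first-order condition for $z$ says that $z=S(c)$, where
$$c=\bar c+th-tsJ_1'(z)=\bar c+t(h-sj)+o(t)\quad\text{in }\Lambda.$$
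The local optimality of $\bar c$ therefore implies
$$D_t(v_s)\ge\frac{J_2(\bar c)-J_2(c)}t=\langle h-sj,\pi\rangle+o(1),$$
again uniformly in $s$ and $h$. For $s'<s$, using $v_s$ as a competitor gives $m(s)-m(s')\ge(s-s')D_t(v_s)$. Summing over finer and finer partitions of $[0,1]$, we obtain
$$m(1)-m(0)\ge\langle h,\pi\rangle-\tfrac12\langle j,\pi\rangle+o(1).$$
Since $m(0)=-\Phi_t(h)$, this proves (5.4).

*Case (b).* By Lemma 3 and local optimality,
$$
\liminf_{t\downarrow0}\langle j,v_t(h)\rangle\ge\langle h,\pi\rangle\qquad(h\in\Lambda). \tag{5.5}
$$
Hence $|\langle h,\pi\rangle|\le C\|h\|_{V^*}$, so $\pi\in V$ by the Hahn-Banach theorem and reflexivity. The restrictions of elements of $\Lambda$ are dense in $V^*$, and the maps $v_t(\cdot)$ are equi-Lipschitz on bounded sets. Thus (5.5) holds for all $h\in V^*$, uniformly on compact sets. Bounded subsets of $\Lambda$ are relatively compact in $V^*$, so
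$$\Phi_t(h)-\Phi_t(h-j)=\int_0^1\langle j,v_t(h-sj)\rangle\,ds\ge\langle h,\pi\rangle-\tfrac12\langle j,\pi\rangle+o(1)$$
uniformly for $\|h\|_\Lambda\le M$. Together with $\Phi_t(h-j)\ge\langle h-j,v\rangle-\Psi_t(v)$, this proves (5.4).

*Conclusion.* Let $v_t\to y$ in $Y$ with $\limsup\Psi_t(v_t)<\infty$. Then $D_t(v_t)\to\langle j,y\rangle$. In case (b) this uses $v_t\rightharpoonup y$ in $V$, which follows from Lemma 4. Take the supremum over $h$ in (5.4). By (5.1) and the $M$-Lipschitz continuity of $\Psi_t^M$,
$$\limsup_{t\downarrow0}\Psi_t^M(y+\pi)\le\limsup_{t\downarrow0}\Psi_t(v_t)+\langle j,y\rangle+\tfrac12\langle j,\pi\rangle .$$
Now (5.2) gives (5.3) for $s=1$, and homogeneity gives it for all $s>0$. The choice $y=0$ shows that $\Psi(\pi)<\infty$. □

We finally extract explicit adjoint inequalities. For $p<2$, put $Dy=\nabla y$ for $y\in W$. For $p>2$ the form $\mathcal B$ need not be closable, so we use a relaxed gradient. Let $X$ be the closure of $\{(v,\nabla v):v\in V\}$ in $Y\times\mathbb L$. For $y$ in the projection of $X$ onto $Y$, let $Dy$ be the field of least norm with $(y,Dy)\in X$. The map $D$ is linear, and its values are orthogonal to $\{\xi:(0,\xi)\in X\}$.

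**Corollary 16** *Under the assumptions of Theorem 15, the following statements hold.*

(i) *The distributed component of $\pi$ is nonnegative a.e. on $\{u=u_*\}$ and nonpositive a.e. on $\{u=u^*\}$. The field $D\pi$ exists, and*
$$
\int_{\Omega_0}A\,D\pi\cdot\nabla v\,dx\le\langle j,v\rangle\quad(v\in\mathcal R),\qquad\int_{\Omega_0}A\,D\pi\cdot D\pi\,dx\le\langle j,\pi\rangle. \tag{5.6}
$$

(ii) *If the hypotheses of Theorem 7 or Theorem 8 hold at $\bar c$, then $\bar c$ is strongly stationary:*
$$
J_2'(\bar c)+\pi=0,\qquad\pi\in\mathcal K,\qquad\mathcal B(\pi,v)\le\langle J_1'(u),v\rangle\quad\text{for all }v\in\mathcal K. \tag{5.7}
$$
*At any control where these hypotheses hold, whether optimal or not, (5.7) is equivalent to the nonnegativity of all directional derivatives of the reduced cost.*

***Proof*** (i) The sign conditions hold because $\pi$ is a limit in $Y$ of feasible directions. By Lemma 4, $Dy$ exists and $\Psi(y)\ge\frac12\|Dy\|_{\mathbb L}^2$ for $y\in\operatorname{dom}\Psi$.

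We claim that $\Psi(v)\le\frac12\|Dv\|_{\mathbb L}^2$ for $v\in\mathcal R$. For $p<2$ this follows from Lemma 4. For $p>2$, choose $v_n\in V$ with $(v_n,\nabla v_n)\to(v,Dv)$, and let $z_n$ be the pointwise median of $0$, $v_n$ and $2v$. Both $z_n$ and $2v-z_n$ are feasible directions, so $\mu$ is nonnegative on both. Since $\langle\mu,v\rangle=0$, we get $z_n\in\mathcal R$. Also $z_n\to v$ in $Y$, and
$$\mathcal B(z_n,z_n)\le\mathcal B(v_n,v_n)+4\int_{\Omega_0\cap\{|v_n-v|\ge|v|>0\}}A\nabla v\cdot\nabla v\,dx\longrightarrow\|Dv\|_{\mathbb L}^2 .$$
The claim follows from Lemma 4 and the lower semicontinuity of $\Psi$.

For $v\in\mathcal R$, inequality (5.3) now gives
$$\tfrac12\|Dv+sD\pi\|_{\mathbb L}^2\le\tfrac12\|Dv\|_{\mathbb L}^2+s\langle j,v\rangle+\tfrac{s^2}2\langle j,\pi\rangle .$$
Divide by $s$, let $s\downarrow0$, and use $(D\pi,Dv)_{\mathbb L}=(D\pi,\nabla v)_{\mathbb L}$. This gives the first inequality in (5.6). Taking $v=0$ gives the second.

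(ii) The element $\pi$ is a limit direction, so $\pi\in\mathcal K$ by Proposition 5. The inequality in (5.7) follows from (5.6) by density. For $p<2$, hypothesis (a) implies (b), and the proof of case (b) used optimality only through (5.5). Hence the nonnegativity of all directional derivatives already implies (5.7).

Conversely, assume (5.7) and let $v=S'(\bar c;h)$. Testing (3.2) with $z=v+\pi$ gives
$$\langle h,\pi\rangle\le\mathcal B(v,\pi)\le\langle j,v\rangle.$$
Thus the directional derivative $\langle j,v\rangle-\langle h,\pi\rangle$ is nonnegative. □

***Remark 17*** In case (a), the proof of Theorem 15 uses only that the energy, including the constraint, is proper, strictly convex, lower semicontinuous and superlinear. Hence (5.3) also holds for the full system of [5], with $\Psi_t$ the second-order difference quotient of its total energy. We have not computed $\Psi$ explicitly outside the range of Theorems 7 and 8. Differentiability when the contact set reaches the boundary, and optimality conditions for gradient tracking when $p>2$, are not treated here.

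## References

1. Barrett, J.W., Liu, W.B.: Finite element approximation of the $p$-Laplacian. Math. Comp. **61**, 523–537 (1993)
2. Blomeyer, S., Christof, C.: Directional differentiability for the solution map of the bilateral parabolic obstacle problem. arXiv:2609.12979 (2026)
3. Casas, E., Fernández, L.A.: Optimal control of quasilinear elliptic equations with non differentiable coefficients at the origin. Rev. Mat. Univ. Complut. Madrid **4**, 227–250 (1991)
4. Casas, E., Fernández, L.A.: Distributed control of systems governed by a general class of quasilinear elliptic equations. J. Differ. Equ. **104**, 20–47 (1993)
5. Cen, J., Haddad, T., Nguyen, V.T., Zeng, S.: Simultaneous distributed-boundary optimal control problems driven by nonlinear complementarity systems. J. Global Optim. **84**, 783–805 (2022)
6. Christof, C.: Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind. Doctoral thesis, TU Dortmund (2018)
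7. Christof, C.: Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities. arXiv:2406.03110 (2024)
8. Christof, C., Wachsmuth, G.: Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. Appl. Math. Optim. **81**, 23–62 (2020)
9. Do, C.N.: Generalized second-order derivatives of convex functions in reflexive Banach spaces. Trans. Amer. Math. Soc. **334**, 281–301 (1992)
10. Duan, Y., Wang, S., Zhou, Y.Y.: A power penalty approach to a mixed quasilinear elliptic complementarity problem. J. Global Optim. **81**, 901–918 (2021)
11. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Springer, Berlin (2001)
12. Haraux, A.: How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. J. Math. Soc. Japan **29**, 615–631 (1977)
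13. Levy, A.B.: Sensitivity of solutions to variational inequalities on Banach spaces. SIAM J. Control Optim. **38**, 50–60 (1999)
14. Lieberman, G.M.: Regularity of solutions to some degenerate double obstacle problems. Indiana Univ. Math. J. **40**, 1009–1028 (1991)
15. Lou, H.: An optimal control problem governed by quasi-linear variational inequalities. SIAM J. Control Optim. **41**, 1229–1253 (2002)
16. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
17. Mignot, F., Puel, J.-P.: Optimal control in some variational inequalities. SIAM J. Control Optim. **22**, 466–476 (1984)
18. Serrin, J.: Local behavior of solutions of quasi-linear equations. Acta Math. **111**, 247–302 (1964)
19. Shapiro, A.: Directionally nondifferentiable metric projection. J. Optim. Theory Appl. **81**, 203–204 (1994)
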